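# A sharp bound on the number of step-by-step transforms needed to match the generalized Foley–Sammon transform in every dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Foley–Sammon transform (GFST) maximizes the ratio of the between-class scatter to the population scatter separately in each dimension $r$. A step-by-step transform takes the first $r$ vectors of one ordered orthonormal basis. We ask how many such bases are needed so that, for every $r$, one of them comes within an additive precision $\delta\le 1/2$ of the GFST ratio. For a nonsingular population scatter matrix of order $n$, the worst-case number is of exact order $\min\{n,\sqrt{\ln(1/\delta)/\delta}\}$, and the lower bound holds already for two classes. If only the eigenbases produced by the GFST iteration are allowed, the order is $\min\{n,1/\delta\}$. If orthonormal discriminant vectors may be reused in any combination, order $n\min\{n,\delta^{-1/2}\}$ vectors are still necessary in the worst case.

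*Keywords:* Feature extraction; Generalized Foley–Sammon transform; Trace ratio; Nested subspaces; Lower bound

## 1. Introduction

In linear feature extraction the number $r$ of features is seldom known beforehand, so many values are tried. The transform of Foley and Sammon (1975) and the discriminant vectors of Liu et al. (1992) suit this practice. They are built step by step, and one ordered list of orthonormal vectors supplies all dimensions.

Guo et al. (2003) observed that these methods need not give the best ratio of scatters on the subspace as a whole. Their GFST maximizes this ratio, and their iteration approaches the maximum to any precision $\delta$. The problem is now called the trace ratio problem, and faster iterations are known (Wang et al., 2007; Zhang et al., 2010; Ngo et al., 2012). All of them treat one value of $r$ at a time.

The optimal subspaces of different dimensions are in general not nested. Ferrandi et al. (2022) measured the angles between consecutive ones on random problems. Szwagier and Pennec (2025) obtained one nested family by changing the criterion. These are the closest works to ours. Related questions have been studied for other objectives: incremental solutions (Bernstein et al., 2017), small portfolios of solutions (Gupta et al., 2023), and slowly changing low-rank approximations (Woodruff and Zhou, 2026). We know of no earlier estimate of how many nested families the trace ratio requires.

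This paper determines that number up to a constant factor. Precision is measured as in the stopping rule of Guo et al., by the additive error in the ratio of between-class to population scatter. The population scatter matrix is assumed nonsingular, of order $n$, and $0<\delta\le1/2$. The iteration of Guo et al. returns leading vectors of an eigenbasis of a matrix pencil, and we show that order $\min\{n,1/\delta\}$ such bases may be needed to serve all dimensions. By splicing different eigenbases we reduce this to order

$$\min\Big\{n,\ \sqrt{\ln(1/\delta)/\delta}\Big\}.$$

An explicit two-class example shows that no method can do better, so the logarithm is necessary. In terms of error, the best $K\ge2$ step-by-step transforms have a worst-case error, over all $n$, of order $(\ln K)/K^2$.

Section 2 fixes the definitions. Section 3 proves the basic theorems and constructs the bases. Section 4 gives three examples that establish the lower bounds, and Section 5 summarizes the results.

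## 2. The GFST and families of step-by-step transforms

Write $A=S_b$ and $B=S_t$ for the between-class and population scatter matrices. A pair of real symmetric matrices is *admissible* if $B\succ0$ and $0\preceq A\preceq B$. Every admissible pair of order $n$ occurs: take $2n$ equiprobable classes with covariance $B-A$, whose means are $\pm\sqrt n$ times the columns of $A^{1/2}$. If $A=dd^T$, two classes with means $\pm d$ suffice.

For a subspace $V$ with orthogonal projector $P$, put

$$a(V)=\operatorname{tr}(PA),\quad b(V)=\operatorname{tr}(PB),\quad J(V)=\frac{a(V)}{b(V)},\quad h_\lambda(V)=a(V)-\lambda b(V).$$

Here $J\in[0,1]$ is the criterion $\widetilde J$ of Guo et al. Let $\lambda_r$ be its maximum over $r$-dimensional subspaces. Such a subspace is *$\delta$-optimal* if $J(V)\ge\lambda_r-\delta$.

For each $\lambda$, fix an orthonormal eigenbasis of $A-\lambda B$ in decreasing order of eigenvalues, and let $E_r(\lambda)$ be the span of its first $r$ vectors. We use two facts (Guo et al., 2003, Theorems 2 and 4):

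- $E_r(\lambda)$ maximizes $h_\lambda$ among $r$-dimensional subspaces.
- The $r$ largest eigenvalues of $A-\lambda_rB$ sum to zero, and $G_r=E_r(\lambda_r)$ has $J(G_r)=\lambda_r$.

Put $b_r=b(G_r)$. Let $s_r$ be the sum of the $r$ smallest eigenvalues of $B$, so that $b(V)\ge s_r$ whenever $\dim V=r$.

**Definition 1.** An ordered orthonormal basis *serves* the dimension $r$ if its first $r$ vectors span a $\delta$-optimal subspace. $K(n,\delta)$ is the least $K$ such that every admissible pair of order $n$ has $K$ bases that together serve $r=1,\dots,n$. The number $K_{\rm eig}(n,\delta)$ is defined in the same way, allowing only decreasingly ordered eigenbases of matrices $A-\lambda B$ with $0\le\lambda\le1$.

**Definition 2.** $W(n,\delta)$ is the least $W$ such that every admissible pair of order $n$ has a set of $W$ vectors that contains, for each $r$, an orthonormal basis of a $\delta$-optimal $r$-dimensional subspace.

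Clearly $K\le K_{\rm eig}\le n$ and $n\le W\le nK$. A *chain* is a family of nested subspaces. Each chain is spanned by initial segments of one ordered orthonormal basis, so it is enough to construct chains. Throughout, $0<\delta\le1/2$, and $c,C$ denote positive absolute constants.

## 3. Solving method

### 3.1. Basic theorems

**Theorem 1.** *Every subspace $V$ of dimension $r\ge1$ extends to a chain $V=V_r\subset V_{r+1}\subset\dots\subset V_n$ with $\dim V_j=j$ and*

$$b(V_j)\le b(V)+s_j,\qquad J(V_j)\ge J(V)-s_j/b(V).$$

**Proof.** The span of the eigenvectors for the $j+1$ smallest eigenvalues of $B$ contains a unit vector orthogonal to $V_j$. Adjoining it increases $b$ by at most $s_{j+1}-s_j$ and does not decrease $a$. Both inequalities follow, since $J(V)\le1$. □

We call this extension *padding*.

**Theorem 2.** *If $r\le v$, then $\lambda_r\ge\lambda_v$, $b_r\le b_v$, and*

$$\lambda_r-J(E_r(\lambda_v))\le(\lambda_r-\lambda_v)\ln(b_v/b_r).$$

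**Proof.** The $r$ largest eigenvalues of $A-\lambda_rB$ sum to zero, so the remaining ones are nonpositive. The $v$ largest therefore have a nonpositive sum, and $\lambda_v\le\lambda_r$.

Let $E=E_r(\lambda_v)\subset G_v$. If $\lambda_r=\lambda_v$, then $E=G_r$ and the claims are clear. Otherwise

$$(\lambda_r-\lambda_v)b_r=h_{\lambda_v}(G_r)\le h_{\lambda_v}(E)\le(\lambda_r-\lambda_v)b(E).$$

Hence $b_r\le b(E)\le b_v$ and $J(E)-\lambda_v\ge(\lambda_r-\lambda_v)b_r/b_v$. Now use $1-x\le\ln(1/x)$. □

*Note:* The monotonicity of $\lambda_r$ is Proposition 7 of Ferrandi et al. (2022). The estimate is the usual one for a step of Dinkelbach's (1967) method.

The next theorem says that a subspace of small scatter may be kept at little cost, however it was chosen.

**Theorem 3.** *Let $0<\varepsilon\le1/2$, $\dim F=\ell<r$ and $b(F)\le\varepsilon^2s_r$. Let $\lambda'$ be the maximum of $J$ over $(r-\ell)$-dimensional subspaces $Y\subset F^\perp$. Then $\lambda'\ge\lambda_r-4\varepsilon$, and $J(F\oplus Y)\ge J(Y)-\varepsilon^2$ for every such $Y$.*

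**Proof.** The second claim follows from

$$J(F\oplus Y)\ge J(Y)\Big(1-\frac{b(F)}{b(F\oplus Y)}\Big),\qquad b(F\oplus Y)\ge s_r.$$

For the first, let $P$ project onto $F$, let $Q=I-P$, and let the columns of $X$ be an orthonormal basis of $G_r$. The matrix $Z=QXX^TQ$ satisfies $0\preceq Z\preceq Q$ and $\operatorname{tr}Z\ge r-\ell$.

Let $H$ be the compression of $A-\lambda'B$ to $F^\perp$. Its $r-\ell$ largest eigenvalues sum to zero, so the last of them, $\theta$, is nonpositive. Working in $F^\perp$ and writing $(\cdot)_+$ for the positive part,

$$\operatorname{tr}(ZH)=\operatorname{tr}\big(Z(H-\theta I)\big)+\theta\operatorname{tr}Z\le\operatorname{tr}(H-\theta I)_++\theta(r-\ell)=0.$$

In the Frobenius norm this reads $\|A^{1/2}QX\|\le\sqrt{\lambda'}\,\|B^{1/2}QX\|$. Also

$$\|A^{1/2}PX\|^2\le\|B^{1/2}PX\|^2\le b(F)\le\varepsilon^2b_r.$$

Two applications of the triangle inequality give

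$$\sqrt{\lambda_rb_r}=\|A^{1/2}X\|\le\sqrt{\lambda'}(1+\varepsilon)\sqrt{b_r}+\varepsilon\sqrt{b_r}.$$

Thus $\sqrt{\lambda_r}\le\sqrt{\lambda'}+2\varepsilon$, which implies $\lambda_r-\lambda'\le4\varepsilon$. □

For the rest of this section, put

$$\Lambda=6\ln(1/\varepsilon),\qquad k=\lfloor2\sqrt{\Lambda/\varepsilon}\rfloor+2.$$

**Theorem 4.** *Let $0<\varepsilon\le1/2$, $p\le p'\le n$, $s_{p'}\le\varepsilon^{-4}s_p$ and $b(F)\le\varepsilon^2s_p$. Then $\{p,\dots,p'\}$ splits into at most $k$ intervals, each of which carries a chain of $6\varepsilon$-optimal subspaces containing $F$, one for each dimension in the interval.*

**Proof.** Since $b(F)<s_p$, we have $\ell=\dim F<p$. The compression of $(A,B)$ to $F^\perp$ is admissible. Denote its objects *in dimension $r-\ell$* by $\lambda'_r,G'_r,b'_r,E'_r$. For $r\ge p$ we have $b'_r\ge s_r-b(F)\ge s_p/2$.

Suppose first that $b'_r>s_{p'}/\varepsilon$ for some $r\in[p,p']$, and let $r^*$ be the least such $r$. By Theorem 3, $F\oplus G'_{r^*}$ is $5\varepsilon$-optimal. Padding it up to dimension $p'$ lowers $J$ by at most $\varepsilon$, and $\lambda_r$ is nonincreasing. So $[r^*,p']$ can be taken as one interval.

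For the remaining $r$, we have $1\le2b'_r/s_p\le2\varepsilon^{-5}\le e^\Lambda$. Define

$$\psi_r=(1-\lambda'_r)\sqrt{\Lambda/\varepsilon}+\frac{\ln(2b'_r/s_p)}{\sqrt{\varepsilon\Lambda}}\in\big[0,\,2\sqrt{\Lambda/\varepsilon}\big].$$

Both summands are nondecreasing in $r$, by Theorem 2. The level sets of $\lfloor\psi_r\rfloor$ therefore form at most $k-1$ intervals. If $r$ lies in one whose last element is $v$, each summand changes by less than one between $r$ and $v$. Hence

$$(\lambda'_r-\lambda'_v)\ln(b'_v/b'_r)\le\varepsilon.$$

By Theorems 2 and 3, the nested subspaces $F\oplus E'_r(\lambda'_v)$ have error at most $\varepsilon+4\varepsilon+\varepsilon^2\le6\varepsilon$. □

*Note:* The square root arises as it does in the piecewise linear approximation of convex functions (Rote, 1992).

Different subspaces $F$ lead to different partitions. They are reconciled by a covering version of the moving-knife procedure (Dubins and Spanier, 1961).

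**Theorem 5.** *Given $k$ partitions of $\{p,\dots,p'\}$, each into at most $k$ intervals, one can choose at most one interval from each partition so that the chosen intervals cover $\{p,\dots,p'\}$.*

**Proof.** Append empty intervals with right end $p'$, so that every partition has $k$ intervals. At step $j=1,\dots,k$, take the unused partition whose $j$th interval has the largest right end $y_j$, and choose that interval. Put $y_0=p-1$.

The partition taken at step $j$ was available at step $j-1$. Its $j$th interval therefore begins no later than $y_{j-1}+1$, and contains every integer in $(y_{j-1},y_j]$. Since $y_k=p'$, the range is covered. □

### 3.2. The splicing algorithm

Let $\varepsilon=\delta/7$. We keep two groups of $k$ chains, each chain initially consisting of $\{0\}$. The largest member of a chain is called its *top*. Set $p=1$. While $p\le n$, perform the following stage, with the two groups active in turn.

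1. Let $p'\le n$ be the largest index with $s_{p'}\le\varepsilon^{-4}s_p$. For each active chain, apply Theorem 4 with $F$ equal to its top. Choose intervals by Theorem 5, and append the corresponding subspaces to the chains.
2. Let $V$ be an active top for which $M=b(V)$ is greatest. Let $p''\le n$ be the largest index with $s_{p''}\le\varepsilon M$, or $0$ if there is none. If $p''>p'$, pad $V$ up to dimension $p''$.
3. Replace $p$ by $\max\{p',p''\}+1$.

**Theorem 6.** *The resulting chains contain a $\delta$-optimal subspace of every dimension. Consequently*

$$K(n,\delta)\le\min\Big\{n,\ 28\sqrt{\ln(7/\delta)/\delta}\Big\}.$$

**Proof.** We show by induction that, at the start of a stage, every active top $F$ satisfies $b(F)\le\varepsilon^2s_p$. This is trivial in the first two stages.

Assume it holds in a given stage. Step 1 is then legitimate and supplies $6\varepsilon$-optimal subspaces in dimensions $p,\dots,p'$. If $p''>p'$, then $M>s_p$, so $V$ was appended in step 1 and is $6\varepsilon$-optimal. By Theorem 1 and the monotonicity of $\lambda_r$, its padding is $7\varepsilon$-optimal in all dimensions up to $p''$.

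Let $p_1$ and $p_2$ be the next two values of $p$, and suppose $p_2\le n$. Then $s_{p_1}>\varepsilon M$ and $s_{p_2}>\varepsilon^{-4}s_{p_1}$. After the given stage, every top of its group has

$$b\le(1+\varepsilon)M\le2s_{p_1}/\varepsilon\le2\varepsilon^3s_{p_2}\le\varepsilon^2s_{p_2}.$$

This is the required inequality at the next turn of that group.

Finally, the number of chains is $2k\le4\sqrt{42\ln(7/\delta)/\delta}+4\le28\sqrt{\ln(7/\delta)/\delta}$. □

## 4. Examples

### 4.1. Example 1: two classes

Let $q\ge2$, and let $u_1,\dots,u_q$ be the coordinate vectors of $\mathbb R^q$. Put

$$D=\operatorname{diag}(2,4,\dots,2^q),\qquad d=\sum_{l=1}^q\sqrt{2^l/q}\;u_l.$$

Since $d^TD^{-1}d=1$, the pair $(dd^T,D)$ is admissible. Form the direct sum of $m$ copies of this pair and of extra coordinates, on which $A=0$ and $B=\operatorname{diag}(\sigma_1,\sigma_2,\dots)$ with

$$0<\sigma_1\le\sigma_2\le\dots\le1.$$

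We take $m=1$ in this example and $m$ large in the next. For $x\in\mathbb R^q$, let $x^{(j)}$ denote $x$ placed in the $j$th copy. Define

$$t_i=\frac{\sigma_1+\dots+\sigma_i}{m},\qquad\mu(t)=\frac1q\sum_{l=1}^q\frac{2^l}{2^l+t},$$

and, for $1\le l<q$,

$$\rho_l(t)=\frac1{\sqrt2}\Big(1+\frac{2^l}{2^l+t}\Big),\qquad g_l(t)=u_l-\rho_l(t)u_{l+1}.$$

If $2^l\le t<2^{l+1}$ and $t'>t$, then

$$\rho_l(t)-\rho_l(t')=\frac{2^l(t'-t)}{\sqrt2\,(2^l+t)(2^l+t')}\ge\frac{t'-t}{9t'}.\tag{1}$$

**Theorem 7.** *Suppose that $t=t_i$ satisfies $2^k\le t<2^{k+1}$ with $1\le k<q$, and that $\delta\le10^{-5}/q$. Then $\lambda_{m+i}=\mu(t)$. The projector $P$ onto any $\delta$-optimal subspace $V$ of dimension $m+i$ satisfies*

$$\sum_{j=1}^m|Pu_{k+1}^{(j)}|^2\ge\frac m{36},\tag{2}$$

$$\sum_{j=1}^m|Pg_l(t)^{(j)}|^2\le\frac{96\,q\delta mt}{2^l}\qquad(1\le l<q).\tag{3}$$

**Proof.** Write $\mu=\mu(t)=d^T(D+tI)^{-1}d$. Direct multiplication shows that the unit vector $e$ proportional to $(D+tI)^{-1}d$ is an eigenvector of $dd^T-\mu D$, with eigenvalue $\mu t$. By interlacing, the other eigenvalues are at most $-2\mu$. Thus

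$$dd^T-\mu D=\mu t\,ee^T-N,$$

where $Ne=0$ and $N\succeq2\mu I$ on $e^\perp$.

*The optimum.* Let $G$ be spanned by the vectors $e^{(j)}$ and the first $i$ extra coordinates. Then $h_\mu(G)=m\mu t-\mu(\sigma_1+\dots+\sigma_i)=0$.

The matrix $L=A-\mu B+\mu\sigma_iI$ leaves $G$ invariant. It is nonnegative on $G$ and nonpositive on $G^\perp$. It is at least $\mu t$ on each $e^{(j)}$, and at most $-N/2$ on each copy of $e^\perp$, because $\sigma_i\le1$. For every $V$ of dimension $m+i$, expansion in an eigenbasis of $L$ therefore gives

$$-h_\mu(V)=\operatorname{tr}\big(L(P_G-P)\big)\ge\mu t\sum_j|e^{(j)}-Pe^{(j)}|^2+\frac12\sum_j\operatorname{tr}(PN^{(j)}).\tag{4}$$

Here $P_G$ projects onto $G$, and $N^{(j)}$ is $N$ acting in the $j$th copy. The right side is nonnegative, so $\lambda_{m+i}=\mu$.

*The scatter of $V$.* Now let $V$ be $\delta$-optimal. Put $\nu=\mu(2t)$ and $x=t/2^{k+1}\in[1/2,1)$. The term $l=k+1$ alone gives

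$$\mu-\nu\ge\frac1q\cdot\frac{x}{(1+x)(1+2x)}\ge\frac1{6q}.$$

Hence $J(V)-\nu\ge1/(12q)$. The positive eigenvalues of $A-\nu B$ sum to $2mt\nu$, so

$$\frac{b(V)}{12q}\le h_\nu(V)\le2mt\mu.$$

Since $-h_\mu(V)\le\delta b(V)$, inequality (4) yields

$$\sum_j|e^{(j)}-Pe^{(j)}|^2\le24q\delta m,\qquad\sum_j\operatorname{tr}(PN^{(j)})\le48q\delta mt\mu.\tag{5}$$

*Proof of (2).* The squared coordinates of $e$ are proportional to $w_l=2^l/(2^l+t)^2$. We have

$$w_{k+1}\ge2^{-k}/8,\qquad\sum_{l\le k}w_l\le2\cdot2^{-k},\qquad\sum_{l>k}w_l\le2^{-k}.$$

Hence $e^Tu_{k+1}\ge1/5$, and so $1/5\le|Pu_{k+1}^{(j)}|+|e^{(j)}-Pe^{(j)}|$ for every $j$. Apply the triangle inequality in $\mathbb R^m$, and use (5) together with $\sqrt{24q\delta}\le1/30$.

*Proof of (3).* The vector $g=g_l(t)$ is orthogonal to $e$. Also $g^TD^{-1}g\le2/2^l$, because $\rho_l\le\sqrt2$. The Sherman–Morrison formula gives

$$(\mu D-dd^T)^{-1}=\frac{D^{-1}}\mu-\frac{D^{-1}dd^TD^{-1}}{\mu(1-\mu)}\preceq\frac{D^{-1}}\mu.$$

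On $e^\perp$ the left side equals the pseudoinverse $N^+$, so $g^TN^+g\le2/(2^l\mu)$. Writing $g=N^{1/2}(N^+)^{1/2}g$, we obtain

$$|Pg^{(j)}|^2\le(g^TN^+g)\operatorname{tr}(PN^{(j)}).$$

Summing over $j$ and using (5) proves (3). □

*Note:* A nearly optimal subspace is almost orthogonal to $g_k(t)$, but not to $u_{k+1}$. It thus cannot also be almost orthogonal to $g_k(t')$, since these two vectors $g_k$ differ by a multiple of $u_{k+1}$.

**Theorem 8.** *Let $q\ge2$, $T=2^{q-1}$, $n\ge q(T+1)$ and $\delta\le10^{-8}/(qT^2)$. There is an admissible pair of order $n$, with $A$ of rank one and $B$ diagonal, for which at least $(q-1)T$ ordered bases are needed to serve all dimensions.*

**Proof.** Take $m=1$. Let the first $T$ numbers $\sigma_i$ equal $2/T$. For $k=1,\dots,q-1$ in turn, let the next $T$ equal $2^k/T$. Let any further ones equal $1$. The partial sums $t_i$ then include the $(q-1)T$ numbers

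$$2^k(1+j/T),\qquad1\le k<q,\quad0\le j<T.$$

We show that no basis serves the dimensions belonging to two of them, $t<t'$.

Suppose that one does. Then there are $\delta$-optimal subspaces $V\subset V'$ in these dimensions, with projectors $P$ and $P'$. Let $2^k\le t<2^{k+1}$. Apply (3) with $l=k$ to both subspaces. Since $|Px|\le|P'x|$ for all $x$,

$$\big(\rho_k(t)-\rho_k(t')\big)\,|Pu_{k+1}|\le|Pg_k(t)|+|P'g_k(t')|\le20\sqrt{q\delta t'/2^k}.$$

By (1),

$$|Pu_{k+1}|\le180\sqrt{q\delta}\;R,\qquad R=\sqrt{\frac{t'}{2^k}}\cdot\frac{t'}{t'-t}.$$

If $t'\le4\cdot2^k$, then $t'-t\ge2^k/T$ gives $R\le8T$. If $t'>4\cdot2^k$, then $t'/(t'-t)\le2$ and $t'/2^k\le T$ give $R\le2\sqrt T$. In both cases

$$|Pu_{k+1}|\le1440\,T\sqrt{q\delta}\le0.144<1/6,$$

which contradicts (2). □

**Corollary 1.** *For all $n\ge1$ and $0<\delta\le1/2$,*

$$c\min\Big\{n,\sqrt{\ln(1/\delta)/\delta}\Big\}\le K(n,\delta)\le C\min\Big\{n,\sqrt{\ln(1/\delta)/\delta}\Big\}.$$

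*The lower bound is attained by two-class problems.*

**Proof.** The upper bound is Theorem 6. For the lower bound, take the largest $q$ satisfying the hypotheses of Theorem 8. If there is none, the minimum is bounded by a constant and $K\ge1$ suffices.

Otherwise the hypotheses fail for $q+1$. So either $n<(q+1)(2^q+1)$ or $\delta>10^{-8}/((q+1)4^q)$. In both cases the minimum is at most a constant times $(q-1)2^{q-1}$. □

**Corollary 2.** *For $K\ge2$, consider the least error that $K$ ordered bases can achieve simultaneously in all dimensions. Its supremum over admissible pairs of all orders lies between $c(\ln K)/K^2$ and $C(\ln K)/K^2$.*

**Proof.** Apply Corollary 1 with $\delta=\gamma(\ln K)/K^2$, for a small and for a large constant $\gamma$. When this $\delta$ exceeds $1/2$, use the trivial error bound $1$. □

*Note:* The low rank of $A$ is not the cause of the lower bound. Replacing $A$ by $(A+B)/3$ changes $J$ to $(1+J)/3$. The between-class and within-class matrices become positive definite, and their trace ratio stays in $[1/2,2]$. With more classes, the lower bound therefore holds when $r$ never exceeds the rank of $S_b$. It also holds for relative precision in the original Fisher ratio.

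### 4.2. Example 2: free reuse of discriminant vectors

Theorem 6 stores at most $nK(n,\delta)$ vectors. Selecting arbitrary orthonormal subsets of a stored set, rather than initial segments, improves this worst-case bound by at most a factor of order $\sqrt{\ln(1/\delta)}$.

**Theorem 9.** *For all $n\ge1$ and $0<\delta\le1/2$,*

$$W(n,\delta)\ge c\,n\min\{n,\delta^{-1/2}\}.$$

*This holds even for pairs in which $B$ has condition number at most $4$.*

**Proof.** As $W\ge n$, we may assume $n\ge6$ and $\delta\le10^{-5}/2$. In the construction of Section 4.1, take $q=2$, $m=\lfloor n/6\rfloor$ and all $\sigma_i=1$. The eigenvalues of $B$ are $1,2,4$.

Consider the $2m$ values $t=i/m$ with $2m\le i<4m$. For $x\in\mathbb R^n$, let $x',x''\in\mathbb R^m$ list its first and its second coordinates in the $m$ copies. An orthonormal basis of a $\delta$-optimal subspace of dimension $m+i$ has fewer than $5m$ members $x$. By (2) and (3),

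$$\sum_x|x''|^2\ge\frac m{36},\qquad\sum_x|x'-\rho_1(t)x''|^2\le384\,\delta m.$$

Call $x$ *good for $t$* if $|x''|\ge1/20$ and $|x'-\rho_1(t)x''|\le232\sqrt\delta$. At least $m/36-5m/400\ge m/70$ members satisfy the first condition, and at most $m/140$ violate the second. So at least $m/140$ members are good for $t$.

If $x$ is good for both $t$ and $t'$, then $|\rho_1(t)-\rho_1(t')|\le20\cdot464\sqrt\delta$. By (1), $|t-t'|\le4\cdot10^5\sqrt\delta$. One vector is thus good for at most $1+4\cdot10^5m\sqrt\delta$ of the values. Counting pairs $(x,t)$ gives

$$W(n,\delta)\ge\frac{m^2}{70\,(1+4\cdot10^5m\sqrt\delta)}.\qquad\square$$

### 4.3. Example 3: the bases produced by the GFST iteration

Whatever stopping rule is used, the iteration of Guo et al. returns leading eigenvectors of $A-\lambda B$ for some $\lambda\in[0,1]$. Such bases cannot attain the bound of Theorem 6.

**Theorem 10.** *For all $n\ge1$ and $0<\delta\le1/2$,*

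$$c\min\{n,1/\delta\}\le K_{\rm eig}(n,\delta)\le\min\{n,1+1/\delta\}.$$

**Proof.** If $\lambda\le\lambda_r$, then $h_\lambda(E_r(\lambda))\ge0$, that is, $J(E_r(\lambda))\ge\lambda$. Taking for $\lambda$ all multiples of $\delta$ in $[0,1]$ gives the upper bound.

For the lower bound, put $k=\min\{\lfloor n/2\rfloor,\lfloor1/(6\delta)\rfloor\}$. We may assume $k\ge2$, so that $\delta\le1/12$. Let $M=10/\delta^2$ and $\nu_j=1-3j\delta$. Take $A$ and $B$ diagonal, with entries

- $(\nu_jM^j,\ M^j)$ on a coordinate $x_j$, for $1\le j\le k$;
- $(0,\ \delta M^j)$ on a coordinate $y_j$, for $1\le j\le k$;
- $(0,\ M^{k+1})$ on all other coordinates.

Fix $j<k$ and $r=2j-1$. The span of $x_j$ and of all $x_l,y_l$ with $l<j$ shows that $\lambda_r\ge\nu_j-4/M\ge\nu_j-\delta$. Let $V$ be spanned by the first $r$ vectors of an ordered eigenbasis of $A-\lambda B$. We show that $J(V)<\nu_j-2\delta$, so that $V$ is not $\delta$-optimal, in each of two cases.

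*Case 1: $\lambda<\nu_j-4\delta$.* The eigenvalue on $x_{j+1}$ exceeds $\delta M^{j+1}>M^j$. So the first basis vector lies in the span of the $x_l$ with $l>j$. This vector contributes at most $-\delta M^{j+1}$ to $h_{\nu_j-2\delta}(V)$, and the rest of $V$ contributes at most $2M^j$. The sum is negative.

*Case 2: $\lambda>\nu_j+2\delta$.* The eigenvalues on $y_j$ and on all $x_l,y_l$ with $l<j$ exceed $-2\delta M^j$, and all the others are smaller than this number. So these $r$ coordinates span $V$, and $J(V)\le2/(\delta M)<\nu_j-2\delta$.

A basis serving $r$ must therefore have $\lambda\in[\nu_j-4\delta,\nu_j+2\delta]$. Each $\lambda$ lies in at most three of these $k-1$ intervals, so at least $(k-1)/3$ bases are needed. □

## 5. Summary

We have measured the cost of obtaining the global optimality of the GFST from step-by-step transforms in all dimensions at once. For a nonsingular population scatter matrix and additive precision $\delta\le1/2$, the eigenbases of the GFST iteration need order $\min\{n,1/\delta\}$ bases in the worst case. Spliced eigenbases need only order $\min\{n,\sqrt{\ln(1/\delta)/\delta}\}$, and a two-class example shows that this cannot be improved.

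These bounds count bases and vectors. They do not concern running time or classification rate. The upper bound is proved for additive precision only, and the condition numbers in Examples 1 and 3 are not bounded. For the total number $W(n,\delta)$ of vectors, our upper and lower bounds still differ by a factor of order at most $\sqrt{\ln(1/\delta)}$.
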